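# The iteration count of the tridiagonal QR algorithm on random matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the steps taken by the symmetric tridiagonal QR algorithm to compute all eigenvalues, in exact arithmetic and with deflation at the last row at a small tolerance \(\varepsilon\). Put \(L=\log(1/\varepsilon)\), and let the entries of the matrix be independent and bounded, with bounded densities. With high probability, the Wilkinson shift, the Rayleigh shift and each of Wang's mixed shifts take \(\log_3L+O(\log\log L)\) steps per eigenvalue, uniformly in the order \(n\ge3\). No sequence of Rayleigh and Wilkinson shifts improves the leading term. For the two pure shifts and \((\log L)^5\le n\le\varepsilon^{-1/4}\), the count is \(\log_3(L/\log L)+O(\log\log\log L)\).

*AMS classification:* 65F15; 65Y20; 60B20

*Keywords:* QR algorithm; Shift strategy; Average-case complexity; Symmetric tridiagonal matrices

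## 1. Introduction

Let \(\mathcal J_p\) be the set of real symmetric tridiagonal matrices \(T\) of order \(p\) with diagonal \(\alpha_1,\dots,\alpha_p\), positive subdiagonal \(\beta_1,\dots,\beta_{p-1}\), and \(\|T\|\le1\). A QR step with shift \(\lambda\) is defined by
\[
T-\lambda I=QR,\qquad \hat T=RQ+\lambda I=Q^{\mathsf T}TQ ,
\]
where \(Q\) is orthogonal and \(R\) is upper triangular with positive diagonal. Three choices of shift concern us.

1. *Rayleigh shift (R-shift):* \(\lambda=\alpha_p\).
2. *Wilkinson shift (W-shift):* \(\lambda\) is the eigenvalue of the trailing \(2\times2\) submatrix nearer to \(\alpha_p\).
3. *Mixed shift (\(\theta\)-shift)* of Wang [14]: the R-shift if \(\theta\beta_{p-2}\ge\beta_{p-1}\), and the W-shift otherwise. We allow \(0\le\theta\le\infty\), so that \(\theta=0\) is the W-shift and \(\theta=\infty\) is the R-shift. The value \(1/\sqrt2\) gives the strategy of Jiang and Zhang [9].

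The complete algorithm, as described in [14], takes \(T\in\mathcal J_n\) through *stages* \(p=n,n-1,\dots,3\). In stage \(p\), steps are performed while \(\beta_{p-1}>\varepsilon\). Then \(\alpha_p\) is accepted as an eigenvalue, and the last row and column are deleted (*deflation*). The final \(2\times2\) problem is solved directly. A *run* is an execution in which each step uses the R- or the W-shift, chosen in any way. A *\(\theta\)-run* uses the \(\theta\)-shift throughout. If a run has \(N\) steps, its number of steps per eigenvalue is
\[
\kappa:=N/(n-2).
\]
We write \(L=\log(1/\varepsilon)\), \(L_2=\log L\), \(L_3=\log L_2\) and \(L_4=\log L_3\). The tolerance is assumed smaller than a suitable absolute constant, and arithmetic is exact.

Wilkinson [15] proved that the W-shift always converges. The linear bounds of Dekker and Traub [5], Hoffmann and Parlett [8] and Wang [14] give \(\kappa=O(L)\); see also [2]. The asymptotic rate is cubic for generic spectra, with constants depending on the spectrum, but it can be merely quadratic [1,10,11]. These results do not determine \(\kappa\), because the steps spent on one eigenvalue also do part of the work for later ones. In practice \(\kappa\) is about 2 and is treated as a constant [12]. Wang [14, Remark 3.4] measured it on tridiagonal matrices with random entries in order to compare values of \(\theta\). Pfrang, Deift and Menon [13] studied the first deflation time of random matrices experimentally, and Deift and Trogdon [4] proved a limit law for computing an extreme eigenvalue without shifts. We know of no earlier determination of the total count for a shifted algorithm on random input.

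In this paper we show that, for every \(n\ge3\) and \(h\ge1\), each of the following holds outside a subset of \(\mathcal J_n\) of Lebesgue measure at most \(e^{-hn}\).

- Every run satisfies \((\kappa+1)3^\kappa\ge cL/(h+L_2)\) (Theorem 3.1).
- For a given \(\theta\), the \(\theta\)-run satisfies \(|\kappa-\log_3L|\le C_\theta(h+L_3)\) (Theorem 3.2).
- For the W- or the R-shift, if \(n\ge L_2^5\) and the eigenvalues are at least \(4n\varepsilon\) apart, then
\[
\kappa=\log_3\frac{L}{\log L}+O(h+L_4)\qquad\text{(Theorem 3.3).}
\]

Corollary 3.1 applies these results to independent entries. For such matrices \(\kappa\) is unbounded as \(\varepsilon\to0\), however large \(n\) may be. The work inherited from earlier stages affects only the second term, and the choice of \(\theta\) does not affect the first.

The proofs rest on two facts. A step with either shift multiplies the volume \(\prod d\alpha_i\prod d\beta_i/\beta_i\) by exactly 3. Also, the spectral mass on the lighter side of a fixed point changes in a controlled way under steps and deflations, which limits the inherited work. Spectral measures were used to analyze shifted QR in [2], and logarithms of spectral weights are the classical linearizing coordinates of the Toda lattice. A constant Jacobian in such coordinates, combined with a count of preimages, was used by Gu [7] for cyclic steepest descent.

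## 2. Basic relations

The letters \(C,c\) denote positive constants that may change from line to line. They are absolute, except that in statements about \(\theta\)-runs they may depend on \(\theta\).

### 2.1. One QR step

Let \(T\in\mathcal J_p\) with \(p\ge3\), and put \(b=\beta_{p-1}\). Both shifts lie in \([-1,1]\) and satisfy \(|\alpha_p-\lambda|\le b\). If \(\rho_i\) are the diagonal entries of \(R\) and \(\sigma_i\) the subdiagonal entries of \(Q\), then
\[
\beta_i=\sigma_i\rho_i,\qquad \hat\beta_i=\sigma_i\rho_{i+1},\qquad 0<\sigma_i\le1,\qquad \rho_i\le2. \tag{2.1}
\]
The last row of \(RQ\) and the last column of \(QR\) give
\[
\hat\beta_{p-1}^2+(\hat\alpha_p-\lambda)^2=\rho_p^2\le\|Re_p\|^2=b^2+(\alpha_p-\lambda)^2\le2b^2. \tag{2.2}
\]

Let \(\nu_T\) be the spectral measure of \(T\) for the vector \(e_p\). Its mean is \(\alpha_p\) and its variance is \(b^2\). Put
\[
V(T):=\sum_i\log(1/\beta_i),\qquad \mu_T:=e^{2V(T)}\nu_T ,
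\]
and write \(|\mu_T|\) for the total mass. From \((T-\lambda I)Qe_p=\rho_pe_p\) and (2.1),
\[
V(\hat T)=V(T)+\log(\rho_1/\rho_p),\qquad d\mu_{\hat T}=\rho_1^2(x-\lambda)^{-2}d\mu_T. \tag{2.3}
\]
The trailing \(2\times2\) submatrix is the compression of \(T\) to \(\operatorname{span}\{e_p,Te_p\}\). Hence the moments \(\tau_j=\int(x-\lambda)^jd\nu_T\) satisfy
\[
\tau_1=0\quad\text{(R-shift)},\qquad \tau_1\tau_3=\tau_2^2\quad\text{(W-shift)}. \tag{2.4}
\]

### 2.2. Change of volume

On \(\mathcal J_p\) define \(d\mathrm{vol}=\prod d\alpha_i\prod d\beta_i/\beta_i\). This measure dominates Lebesgue measure and has the same null sets. Let \(F_0\), \(F_-\), \(F_+\) be the steps whose shifts are, respectively, \(\alpha_p\) and the lower and upper eigenvalues of the trailing \(2\times2\) submatrix. Each is defined where its shift is not an eigenvalue of \(T\).

**Lemma 2.1.** *For \(p\ge3\), each of \(F_0,F_-,F_+\) is injective and multiplies \(\mathrm{vol}\) by 3.*

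**Proof.** Write \(\nu_T=\sum w_i\delta_{x_i}\). The eigenvalues and weights determine \(T\), and the change to these variables has Jacobian \(\prod\beta_i/\prod\sqrt{w_i}\), with surface measure for the unit vector \((\sqrt{w_i})\) [6, Lemma 2.9]. Thus \(d\mathrm{vol}\) is a constant multiple of \(\prod dx_i\prod_{i<p}d\log(w_i/w_p)\).

By (2.3), a step fixes the \(x_i\) and acts on \(\xi_i=\log w_i\), modulo a common constant, by
\[
\xi_i\mapsto\xi_i-2\log|x_i-\lambda|.
\]
This map commutes with the addition of a common constant, so its Jacobian may be computed on \(\mathbb R^p\).

The shift is a stationary value of \(\sum w_ix_i\pi(x_i)^2/\sum w_i\pi(x_i)^2\), where \(\pi\) ranges over constants for \(F_0\) and over polynomials of degree at most one for \(F_\pm\). Therefore, at the stationary \(\pi\),
\[
\frac{\partial\lambda}{\partial\xi_i}=\frac{w_i(x_i-\lambda)\pi(x_i)^2}{\sum_j w_j\pi(x_j)^2}.
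\]
The derivative of the step is the identity plus a matrix of rank one. Its determinant is
\[
1+\sum_i\frac{2}{x_i-\lambda}\,\frac{\partial\lambda}{\partial\xi_i}=3 .
\]

For injectivity it suffices, by (2.3), to recover \(\lambda\) from \(\hat T\). Let \(\hat\tau_j(z)=\int(x-z)^jd\nu_{\hat T}\), so that \(\hat\tau_j'=-j\hat\tau_{j-1}\). For \(F_0\), the shift is the unique zero of the decreasing function \(\hat\tau_3\). For \(F_\pm\), by (2.4), it is a zero of \(\hat\tau_5-\hat\tau_4^2/\hat\tau_3\). This zero lies in the half-line \(\hat\tau_3>0\) for \(F_-\), and in the half-line \(\hat\tau_3<0\) for \(F_+\). On each half-line,
\[
\bigl(\hat\tau_5-\hat\tau_4^2/\hat\tau_3\bigr)'=3\hat\tau_4\bigl(1-\hat\tau_2\hat\tau_4/\hat\tau_3^2\bigr)<0
\]
by the Cauchy–Schwarz inequality, since there are at least three atoms. So the zero is unique. □

For either shift, \(\det(\lambda I-T)\) is a nonzero polynomial in \(\alpha_1,\beta_1\), and \(\lambda\) does not depend on these two entries. By Lemma 2.1 we may therefore discard a null set and assume that, in every run, no shift is an eigenvalue and no tie \(\alpha_{p-1}=\alpha_p\) occurs.

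For \(\theta<\infty\) the \(\theta\)-run terminates, since \(\beta_{p-1}\to0\) by [14, Theorems 3.2 and 3.3]. For the R-shift it terminates almost everywhere. Indeed, a step that leaves \(\beta_{p-1}>\varepsilon\) raises \(V\) by at most \(\log(2/\varepsilon)\). So the matrices with \(V\le v\) that survive \(k\) steps have volume at most \(3^{-k}2^p(v+k\log(2/\varepsilon))^{p-1}\), which tends to zero.

### 2.3. Rate estimates within a stage

Consider a stage of order \(p\) with \(k\ge0\) steps, matrices \(T_0,\dots,T_k\) and shifts \(\lambda_0,\dots,\lambda_{k-1}\). Let \(a_t\) and \(b_t\) be the last diagonal and subdiagonal entries of \(T_t\). Write \(S=T_k\) and \(a=a_k\). Let \(A\) be the leading block of \(S\) of order \(p-1\), and let \(a'\) be its last diagonal entry. Put
\[
G=\log(1/b_0),\qquad B=\log(1/b_k)\ge L,\qquad G'=\log(1/\beta_{p-2}(A)).
\]
Thus \(G'\) is the value of \(G\) for the next stage.

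We use the polynomials
\[
M_j(z)=\int(x-z)^jd\nu_A,\qquad \Delta_j=M_jM_{j+2}-M_{j+1}^2 .
\]
The identity
\[
\Delta_j(z)=\tfrac12\iint(x-z)^j(y-z)^j(x-y)^2\,d\nu_A(x)\,d\nu_A(y)
\]
shows that \(\Delta_j\) has degree \(2j\) and leading coefficient \(e^{-2G'}\). Let \(\delta\) be the smaller of \(1/e\) and the distance from \(a\) to the complex zeros of all \(M_j,\Delta_j\) with \(1\le j\le2k+1\). Define
\[
D=\log(1/\delta),\qquad E_0=(k+1)D+G',\qquad Y=G+E_0 .
\]
The number \(D\ge1\) depends only on \((A,a,k)\). Since \(M_1(z)=a'-z\), we have
\[
|a-a'|\ge\delta,\qquad |M_j(a)|,\ |\Delta_j(a)|\ge e^{-4E_0}\quad(0\le j\le2k+1). \tag{2.5}
\]

Let \(E=C_0E_0\), where the large constant \(C_0\) is fixed below. Let \(\ell\) be the first \(t\) with \(b_t\le e^{-E}\), or \(\ell=k\) if there is none. The first \(\ell\) steps are *early*, and the other \(m=k-\ell\) are *late*.

We write \(O_k(x)\) for a quantity of norm at most \(C^{k+1}x\), with \(C\) absolute. By (2.2), for \(s\ge t\) the numbers \(b_s\), \(a_s-a\) and \(\lambda_s-a\) are all \(O_k(b_t)\). Hence, if \(C_0\) is large,
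\[
b_t,\ |\lambda_t-a|\le e^{-E/2}\quad\text{at every late step.} \tag{2.6}
\]

Let \(U_t=(Q_t\cdots Q_{k-1})^{\mathsf T}\), so that \(S=U_tT_tU_t^{\mathsf T}\). Put \(u_t=U_te_p\) and \(v_t=U_te_{p-1}\). The identity \((T_t-\lambda_tI)Q_t=R_t^{\mathsf T}\) and (2.2) give
\[
(S-\lambda_tI)u_{t+1}=\rho_pu_t,\qquad (S-\lambda_tI)v_{t+1}=\rho_{p-1}v_t+O(b_t), \tag{2.7}
\]
where \(\rho_p,\rho_{p-1}\) belong to step \(t\).

**Lemma 2.2.** *For \(0\le t\le k\) and \(i=k-t\), there is \(c_t\in(0,4^i]\) such that*
\[
c_t\,e_{p-1}^{\mathsf T}(T_t-aI)^je_{p-1}=M_{2i+j}(a)+O_k(b_t),\qquad 0\le j\le3 .
\]

**Proof.** Iterating (2.7) from \(v_k=e_{p-1}\) gives
\[
(S-aI)^ie_{p-1}=\sqrt{c_t}\,v_t+O_k(b_t),
\]
where \(\sqrt{c_t}\) is the product of the numbers \(\rho_{p-1}\) of the last \(i\) steps. Evaluate the quadratic form of \((S-aI)^j\) at both sides, and use \(\|S-A\oplus(a)\|=b_k=O_k(b_t)\). □

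**Lemma 2.3.** *If \(C_0\) is large enough, the following hold.*

(a) *In any run, \(b_{t+1}\ge e^{-E}b_t^3\) at every step of the stage. Consequently*
\[
L\le B\le C3^mY,\qquad B\le3L+CY. \tag{2.8}
\]

(b) *In a \(\theta\)-run, which of \(F_0,F_-,F_+\) is used at a late step \(t\) is determined by \(A,a,k,t\).*

**Proof.** (a) Let \(\xi=b_{t+1}/b_t^3\). We may assume \(\xi\le1\). By (2.1), \(\sigma:=\sigma_{p-1}\ge b_t/2\), so
\[
\rho_p/\sigma^2=b_{t+1}/\sigma^3\le8\xi .
\]
The last row of \(Q_t\) gives \(u_t=\sigma v_{t+1}+\gamma u_{t+1}\) with \(|\gamma|\le1\). Since \(\|(S-\lambda_tI)u_{t+1}\|=\rho_p\), the moments of \(\nu_{T_t}\) about \(\lambda_t\) satisfy
\[
\tau_j/\sigma^2=v_{t+1}^{\mathsf T}(S-\lambda_tI)^jv_{t+1}+O(\xi),\qquad j=1,2,3 .
\]
We have \(b_{t+1}\le\xi\) and \(|\lambda_t-a|\le\rho_p+|a_{t+1}-a|=O_k(\xi)\). Lemma 2.2 at time \(t+1\) therefore gives
\[
c_{t+1}\tau_j/\sigma^2=M_{2i+j}(a)+O_k(\xi),\qquad i=k-t-1 .
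\]
By (2.4), either \(M_{2i+1}(a)\) or \(\Delta_{2i+1}(a)\) is \(O_k(\xi)\). Now (2.5) yields \(\xi\ge e^{-E}\).

Thus a step at most triples \(\log(1/b_t)+E/2\). For the first upper bound in (2.8), start from \(t=0\) if \(\ell=0\), and otherwise from \(t=\ell-1\), where \(\log(1/b_t)<E\). For the second, use \(b_{k-1}>\varepsilon\) if \(k\ge1\), and \(B=G\) if \(k=0\).

(b) There is nothing to prove for \(\theta=\infty\). Put \(i=k-t\). Lemma 2.2 gives
\[
c_t\bigl(\alpha_{p-1}(T_t)-a_t\bigr)=M_{2i+1}(a)+O_k(b_t),
\]
\[
c_t^2\bigl(\beta_{p-2}(T_t)^2+b_t^2\bigr)=\Delta_{2i}(a)+O_k(b_t).
\]
By (2.5) and (2.6), the main terms dominate. The first relation fixes the sign of \(\alpha_{p-1}-\alpha_p\), which decides between \(F_-\) and \(F_+\) when \(\theta=0\). The second gives \(\beta_{p-2}(T_t)\ge e^{-CE_0}\) with \(C\) absolute. So for \(0<\theta<\infty\) the R-shift is selected, provided \(C_0\) is large in terms of \(\theta\). □

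### 2.4. Mass on the two sides of a point

For real \(r\) define
\[
\Phi_r(T):=\min\{\mu_T(-\infty,r],\ \mu_T[r,\infty)\}.
\]
This vanishes for \(|r|>1\). We shall use the following form of Markov's inequality.

(M) If a probability measure on \([-1,1]\) has its mean at distance \(d>0\) from \(r\in[-1,1]\), then the closed half-line with endpoint \(r\) that contains the mean has mass at least \(d/2\).

**Lemma 2.4.** (a) *Let \(\lambda\) be the R- or W-shift of \(T\in\mathcal J_p\), and let \(r\in[-1,1]\) with \(d=|r-\lambda|>0\). Let \(J\) be the closed half-line with endpoint \(r\) that does not contain \(\lambda\). Then \(\mu_T(J)\le64d^{-3}\Phi_r(T)\), and \(\mu_T(J)=\Phi_r(T)\) if \(d\ge3\beta_{p-1}\). Moreover,*
\[
\Phi_r(\hat T)\le\rho_1^2d^{-2}\mu_T(J)\le256\,d^{-5}\Phi_r(T).
\]

(b) *If \(A\) is the leading block of order \(p-1\) of \(S\in\mathcal J_p\), then \(\mu_A(J)\le16\mu_S(J)\) for every closed half-line \(J\). In particular, \(\Phi_r(A)\le16\Phi_r(S)\).*

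**Proof.** (a) Suppose \(\lambda<r\), the other case being symmetric. For the first assertion we must show that \(y:=\nu_T(-\infty,r]\ge d^3/64\). If \(\alpha_p\le\lambda+d/2\), this follows from (M).

Otherwise \(\lambda\) is the W-shift, and the other eigenvalue \(\lambda'\) of the trailing \(2\times2\) submatrix satisfies \(\lambda'-\alpha_p\ge\alpha_p-\lambda>d/2\). Hence \(\int(x-\lambda')^2d\nu_T\ge d^2/4\). The vector \((T-\lambda'I)e_p\) has Rayleigh quotient \(\lambda\), so
\[
0=\int(x-\lambda)(x-\lambda')^2d\nu_T\ge d\,(d^2/4-4y)-8y .
\]
Since \(d\le2\), we get \(y\ge d^3/64\).

If \(d\ge3\beta_{p-1}\), Chebyshev's inequality gives \(\nu_T(J)\le1/4\), which proves the second assertion. The last one follows from (2.3).

(b) Put \(b=\beta_{p-1}(S)\) and \(q=\nu_S(J)\). We must show that \(b^2\nu_A(J)\le16q\). This is clear if \(q\ge1/2\), so assume \(q<1/2\).

Let \(y\in J\) be an eigenvalue of \(A\), and let \(\varphi\) be its unit eigenvector extended by a zero. Then \((S-yI)\varphi=b\varphi_{p-1}e_p\), and \(y\) is not an eigenvalue of \(S\), by strict interlacing. Let \(P\) be the spectral projection of \(S\) for \(J\). Since \(\varphi^{\mathsf T}e_p=0\),
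\[
|\varphi^{\mathsf T}Pe_p|=|\varphi^{\mathsf T}(I-P)e_p|=b|\varphi_{p-1}|\int_{J^c}\frac{d\nu_S}{|x-y|}\ge\frac{b|\varphi_{p-1}|}{4}.
\]
Here we used that \(x-y\) has constant sign on \(J^c\). Square, sum over \(y\), and apply Bessel's inequality with \(\|Pe_p\|^2=q\). □

### 2.5. Properties of a complete run

We now attach the index \(p\) to the quantities of stage \(p\), and write \(G_2=G_3'\). Sums and products over \(p\) range over \(3\le p\le n\). For a terminating run on \(T\in\mathcal J_n\), put
\[
V=V(T),\qquad H=\frac{V+\sum_pD_p}{n-2}\ge1,\qquad Y_*=H(\kappa+1).
\]
The first theorem is deterministic. It limits the advantage with which the stages can start.

**Theorem 2.1.** *Every terminating run satisfies \(\sum_p\log(1+Y_p/Y_*)\le C(n-2)\). Consequently*
\[
\sum_p\log(1+Y_p)\le(n-2)\log(CY_*),\qquad \sum_pm_p\ge(n-2)\log_3\frac{L}{CY_*}. \tag{2.9}
\]

**Proof.** We first show that, for every \(K\ge1\),
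\[
\sum_{p:\,D_p\le K}G_p'\le V+CK(N+n). \tag{2.10}
\]
Let \(\Gamma\) be a translate of \(e^{-K}\mathbb Z\), and put \(d(x)=\operatorname{dist}(x,\Gamma)\). For fixed \(x\), the average of \(\log(1/d(x))\) over all translates is \(K+1+\log2\). We can therefore choose \(\Gamma\) so that the sum of \(\log(1/d(x))\), over all shifts and over the numbers \(a,a'\) of all stages, is at most \(CK(N+n)\).

Put \(\Phi=\max_{r\in\Gamma}\Phi_r\). Initially \(\Phi\le e^{2V}\). By Lemma 2.4, a step multiplies \(\Phi\) by at most \(256\,d(\lambda)^{-5}\), and a deflation multiplies it by at most 16.

Consider a stage with \(D\le K\). By (2.5), some \(r\in\Gamma\) lies between \(a\) and \(a'\). Apply (M) to \(\nu_S\) on the side of \(a\), and apply (M) to \(\nu_A\), together with Lemma 2.4(b), on the side of \(a'\). As \(|\mu_S|\ge|\mu_A|\), this gives
\[
\Phi(S)\ge d(a)\,d(a')\,|\mu_A|/32 .
\]
On the other hand, \(|\mu_A|\ge e^{2G'}\), and Chebyshev's inequality gives
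\[
\Phi(A)\le e^{-2G'}d(a')^{-2}|\mu_A| .
\]
Thus the deflation in such a stage multiplies \(\Phi\) by at most \(32e^{-2G'}d(a)^{-1}d(a')^{-3}\). Just before the last such deflation, \(\Phi\ge d(a)d(a')e^{2G'}/32\). Multiplying the bounds up to that moment and taking logarithms proves (2.10).

Now put \(x_p=1+D_p/H\) and \(x_{n+1}=1\), so that \(\sum_p\log x_p\le n-2\). Apply (2.10) with \(K=2^{j+1}H\) to the stages with \(2^j\le x_p<2^{j+1}\). Since \(V\le nH\),
\[
\sum_pG_p'/x_p^2\le\sum_{j\ge0}4^{-j}\bigl(V+C2^{j+1}H(N+n)\bigr)\le CH(N+n).
\]
Also \(G_n\le V\), \(G_p=G_{p+1}'\) for \(p<n\), and \(D_p/x_p\le H\). Hence the numbers \(Z_p=Y_p/(x_px_{p+1})^2\) have sum at most \(CH(N+n)\le C(n-2)Y_*\). The first assertion follows from
\[
\log(1+Y_p/Y_*)\le2\log x_p+2\log x_{p+1}+Z_p/Y_* .
\]
It implies the first inequality in (2.9), and the second then follows from (2.8). □

The next theorem turns Lemma 2.1 into an estimate for all stages at once. We consider three classes of runs, and give a stage the weight
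\[
\Omega=\begin{cases}
1&\text{in the class of all runs},\\
3^m/(k+1)&\text{in the class of }\theta\text{-runs, for a fixed }0<\theta<\infty,\\
3^m(5/4)^\ell&\text{in the class of }\theta\text{-runs, for a fixed }\theta\in\{0,\infty\}.
\end{cases}
\]

**Theorem 2.2.** *Fix one of these classes and \(h\ge1\). Let \(f(A,a,B,k)\ge0\) be measurable, and suppose that, for some \(K\ge1\) and every \(A\),*
\[
\sum_{k\ge0}\int_{-1}^1\!\int_0^\infty f\,dB\,da\le K .
\]
*Outside a subset of \(\mathcal J_n\) of Lebesgue measure at most \(\frac12e^{-hn}\), we have \(V\le Chn\), and every terminating run of the class satisfies*
\[
\sum_p\log(\Omega_pf_p)\le2\log(1+G_2)+n\log K+Chn. \tag{2.11}
\]

**Proof.** The steps of a stage form a word of length \(k\) in \(F_0,F_-,F_+\). By Lemma 2.1, the composition along a given word is injective and multiplies volume by \(3^k\).

Fix the final matrix \(S\) and the length \(k\). We claim that the words of the class that lead to \(S\) satisfy \(\sum3^{-k}\Omega\le6\). In the first class there are at most \(3^k\) words. In the other two, Lemma 2.3(b) shows that at most \(3^\ell\), respectively \(2^\ell\), words have exactly \(\ell\) early steps. Summing over \(\ell\) proves the claim.

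Let \(I_p(T)\) be the sum of \((1+G_2)^{-2}\prod_j\Omega_jf_j\) over the terminating runs of the class that start at \(T\in\mathcal J_p\). Change variables from \(T\) to \(S\) in the first stage, separately for each word. Since \(d\mathrm{vol}(S)=d\mathrm{vol}(A)\,da\,dB\),
\[
\int I_p\,d\mathrm{vol}\le6K\int I_{p-1}\,d\mathrm{vol},\qquad \int I_2\,d\mathrm{vol}\le4 .
\]
Markov's inequality gives (2.11) outside a set of volume \(\frac14e^{-hn}\). The Lebesgue integral of \(e^{V/2}\) over \(\mathcal J_n\) is at most \(4^n\), so \(V\le Chn\) outside another set of that measure. □

## 3. The number of QR iterations

Throughout this section \(n\ge3\) and \(h\ge1\).

### 3.1. With an arbitrary sequence of shifts

**Theorem 3.1.** *Outside a subset of \(\mathcal J_n\) of Lebesgue measure at most \(e^{-hn}\), every terminating run satisfies*
\[
(\kappa+1)\,3^\kappa\ge\frac{cL}{h+L_2}.
\]

**Proof.** Apply Theorem 2.2 to the class of all runs, with \(f=e^{D/2}(k+1)^{-4}(1+B)^{-2}\). By (A.1) we may take \(K=C\). Since \(k+1\le Y\), \(G_2\le Y_3\) and \(1+B\le CLY\), inequalities (2.11) and (2.9) give
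\[
H\le C\bigl(h+L_2+\log H+\log(\kappa+1)\bigr).
\]
If \(\kappa>L_2\), then \(3^\kappa>L\) and there is nothing to prove. Otherwise \(H\le C(h+L_2)\), and we conclude from \(L\le C3^\kappa H(\kappa+1)\), which follows from (2.9). □

The choice between the two shifts in this theorem may use full knowledge of the matrix and its eigenvalues.

### 3.2. With the mixed shift

We first bound the number of early steps.

**Lemma 3.1.** *Let \(0<\theta<\infty\). In every stage of a \(\theta\)-run, \(\ell\le C(D+\log Y)\).*

**Proof.** If a step of either kind is followed by a W-step, then \(b_{t+2}<\sqrt{0.675}\,b_t\) [14, Lemma 3.2 and (3.21)].

For an R-step, \(\|Re_p\|=b_t\) and \(R_{p-2,p}=\sigma_{p-2}b_t\). So \(x=b_{t+1}/b_t\) satisfies \(x^2\le1-\sigma_{p-2}^2\). By (2.1),
\[
\hat\beta_{p-2}\,b_{t+1}=\sigma_{p-2}b_t\rho_p\le\sigma_{p-2}b_t^2 .
\]
If the next step is also an R-step, then \(b_{t+1}\le\theta\hat\beta_{p-2}\), and hence \(x^2\le\theta\sigma_{p-2}\). In that case \(x^2+x^4/\theta^2\le1\), so \(x\) is bounded away from 1.

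Read any stretch of steps backwards, and divide it into single R-steps and pairs ending in a W-step. At most one W-step is left over. No group increases \(b_t\), and of any two consecutive groups at least one contracts it by a fixed factor. Thus
\[
b_s\le Cq^{s-t}b_t\qquad(s\ge t)
\]
for some \(q=q(\theta)<1\). By (2.2), also \(|\lambda_t-a|\le Cb_t\).

Put \(g_t=\|(S-aI)v_t\|\). From (2.7) and \(\rho_{p-1}\le\|(T_t-\lambda_tI)e_{p-1}\|\) we obtain
\[
g_{t+1}-Cb_t\le\rho_{p-1}\le g_t+Cb_t .
\]
Summing over the later steps, and using \(g_k\ge|a'-a|\ge\delta\), gives \(\rho_{p-1}\ge\delta-Cb_t\) at step \(t\). After \(CD\) steps we therefore have \(\rho_{p-1}\ge\delta/2\) and \(4b_t/\delta\le1/2\). From then on \(b_{t+1}=b_t\rho_p/\rho_{p-1}\le4b_t^2/\delta\), so the number \(4b_t/\delta\) is at least squared by each step. Within \(O(\log E)\) further steps, either \(b_t\le e^{-E}\) or the stage has ended. □

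**Theorem 3.2.** *Let \(0\le\theta\le\infty\). Outside a subset of \(\mathcal J_n\) of Lebesgue measure at most \(e^{-hn}\), the \(\theta\)-run terminates and*
\[
|\kappa-\log_3L|\le C_\theta(h+L_3).
\]

**Proof.** Termination was shown in Section 2.2. Apply Theorem 2.2 with
\[
f=\frac{e^{D/2}}{(k+1)^4(e+B)\log^2(e+B)} ,
\]
for which (A.1) gives \(K=C\). Let \(\iota=\log(5/4)\) if \(\theta\in\{0,\infty\}\), and \(\iota=0\) otherwise. By (2.9) and (2.11),
\[
\sum_p\Bigl(m_p\log3+\iota\ell_p+\frac{D_p}2\Bigr)\le\sum_p\bigl(\log(e+B_p)+2\log\log(e+B_p)\bigr)+Cn(h+\log Y_*). \tag{3.1}
\]

First insert \(e+B\le C3^mY\) from (2.8). The terms \(m_p\log3\) cancel, and \(\log\log(e+B)\le C+\log(1+Y)\) because \(m\le Y\). Hence, by (2.9),
\[
\sum_p(\iota\ell_p+D_p/2)\le Cn\bigl(h+\log H+\log(\kappa+1)\bigr).
\]
Put \(h'=h+\log(\kappa+1)\). Since \(V\le Chn\), it follows that \(H\le Ch'\). It also follows that \(\sum\ell_p\le Cnh'\): directly if \(\iota>0\), and from Lemma 3.1 and (2.9) otherwise.

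Next insert \(e+B\le CLY\) in (3.1). This gives
\[
\sum_pm_p\le(n-2)\log_3L+Cn(h'+L_3).
\]
Adding the early steps, we find \(\kappa\le\log_3L+C(h+L_3+\log(\kappa+1))\). Therefore \(\log(\kappa+1)\le C(h+L_3)\), and the upper bound on \(\kappa\) follows. We have also shown that
\[
H\le C(h+L_3),\qquad \sum_p\ell_p\le Cn(h+L_3). \tag{3.2}
\]
The lower bound on \(\kappa\) now follows from (2.9). □

### 3.3. With the Wilkinson or the Rayleigh shift

For the pure shifts we can find the second term. The main point is that consecutive accepted eigenvalues are close to each other, when distance is measured only through the part of the line still occupied by eigenvalues. This confines each accepted eigenvalue to a set of measure roughly \(1/L_2\), which sharpens the volume estimate.

In this subsection \(\theta\in\{0,\infty\}\), \(n\ge L_2^5\), and the eigenvalues of \(T\) are at least \(4n\varepsilon\) apart. Put \(\eta=L_2^{-2}\). As the spectrum lies in \([-1,1]\), we have \(n\varepsilon\le1/n\le\eta^2/4\).

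For a stage with data \(A,a\), let \(X(A)\) be the set of points of \([-1,1]\) within \(\eta^2\) of an eigenvalue of \(A\). Let \(J(A,a)\) be the interval between \(a\) and \((a+a')/2\). With \(|\cdot|\) denoting length, define
\[
g(A,a)=\eta+|X(A)\cap J(A,a)|,\qquad \Theta(A,a)=1+\frac{\mathbf 1_{X(A)}(a)}{g(A,a)} .
\]
A stage is *regular* if \(m\ge L_2/2\), \(D\le L_2/10\) and \(a\in X(A)\). A matrix *surrounds* \(r\) if it has eigenvalues in both \([r-\eta,r]\) and \([r,r+\eta]\). At each moment of the run, with current matrix \(T'\), put
\[
\Psi_r=\log\Phi_r(T')-2\sum\log\frac{\rho_1}{|r-\lambda|},
\]
where the sum is over the steps performed so far. Initially \(\Psi_r\le2V\).

**Lemma 3.2.** *Let \(r\in[-1,1]\) be different from all the shifts.*

(a) *A deflation raises \(\Psi_r\) by at most \(\log16\). A step raises it by at most \(\log(64|r-\lambda|^{-3})\), and does not raise it if \(|r-\lambda|\ge3\beta_{p-1}\).*

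(b) *In a regular stage with \(r\in J(A,a)\) and \(|r-a|\ge\eta\), the late steps and the deflation together lower \(\Psi_r\) by at least \(L_2/5\).*

(c) *If the current matrix surrounds \(r\), then*
\[
\Psi_r\ge-Cn-2\sum\log(1+2\eta/|r-\lambda|),
\]
*where the sum is over the steps performed so far.*

**Proof.** Part (a) restates Lemma 2.4.

(b) Suppose \(a'>a\), the other case being symmetric, and put \(r'=a+\frac34(a'-a)\). By (2.6), every late step has \(b_t,|\lambda_t-a|\le\min(\eta,\delta)/100\). Hence \(r>\lambda_t\) and \((r'-\lambda_t)^2\ge2(r-\lambda_t)^2\). Also \(\Phi_r(T_\ell)=\mu_{T_\ell}[r,\infty)\), by Lemma 2.4(a). Using (2.3), Lemma 2.4(b) and (M), we get
\[
\Phi_r(T_\ell)\ge\mu_S[r',\infty)\prod_{t\ge\ell}\frac{(r'-\lambda_t)^2}{\rho_1^2}\ge\frac{\delta|\mu_A|}{128}\,2^m\prod_{t\ge\ell}\frac{(r-\lambda_t)^2}{\rho_1^2}.
\]
Since \(\Phi_r(A)\le|\mu_A|\), the decrease is at least \(m\log2-D-\log128\ge L_2/5\).

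(c) Let \(x\) be an eigenvalue of the current matrix, of order \(p\), with unit eigenvector \(\varphi\). Let \(\chi\) be the characteristic polynomial of this matrix, and \(\chi_-\) that of its leading block of order \(p-1\). We use the standard formulas [12, Section 7.9]
\[
\varphi_1\varphi_p=\prod\beta_i\big/\chi'(x),\qquad \varphi_p^2=\chi_-(x)/\chi'(x).
\]
The first shows that the \(\mu\)-mass of \(x\) is \(1/(\varphi_1\chi'(x))^2\ge4^{-n}\varphi_1^{-2}\). By (2.3), it also shows that a step multiplies \(\varphi_1^2\) by \((x-\lambda)^2/\rho_1^2\).

At a deflation, the ordered eigenvalues of \(S\) and of \(A\oplus(a)\) differ by at most \(\varepsilon\). So each eigenvalue moves by at most \(n\varepsilon\) during the run, and the gaps remain at least \(2n\varepsilon\). Suppose the eigenvalue \(x\) of \(S\) corresponds to the eigenvalue \(y\) of \(A\). By the two formulas and the three-term recurrence, the squared first components of their eigenvectors are
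\[
\frac{\prod\beta_i(S)^2}{|\chi_S'(x)\chi_A(x)|}\qquad\text{and}\qquad\frac{\prod\beta_i(S)^2}{|\chi_A'(y)\chi_S(y)|}.
\]
The ratio of the second to the first is
\[
\prod_{x'\ne x}\frac{|x-x'|}{|y-x'|}\prod_{y'\ne y}\frac{|x-y'|}{|y-y'|}\le(1+1/n)^{2n}\le e^2,
\]
where \(x'\) and \(y'\) range over the eigenvalues of \(S\) and \(A\), respectively.

Initially \(\varphi_1^2\le1\). Therefore any current eigenvalue within \(\eta\) of \(r\) has \(\mu\)-mass at least
\[
(4e^2)^{-n}\prod\frac{\rho_1^2}{(|r-\lambda|+2\eta)^2}.
\]
There is such an eigenvalue on each side of \(r\), and (c) follows. □

**Theorem 3.3.** *Let the W-shift be used throughout, or the R-shift throughout, and let \(n\ge L_2^5\). Outside a subset of \(\mathcal J_n\) of Lebesgue measure at most \(e^{-hn}\), every matrix whose eigenvalues are at least \(4n\varepsilon\) apart satisfies*
\[
\Bigl|\kappa-\log_3\frac{L}{\log L}\Bigr|\le C(h+L_4).
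\]

**Proof.** For \(h\ge L_3\) this follows from Theorem 3.2, so let \(h<L_3\). Exclude the set, of measure at most \(\frac12e^{-hn}\), used in the proof of that theorem. Then
\[
\kappa=\log_3L+O(L_3),\qquad H\le CL_3,\qquad \sum_p\ell_p\le CnL_3,\qquad Y_*\le CL_2L_3 .
\]
By (2.9),
\[
\sum_pm_p\ge(n-2)\bigl(\log_3(L/L_2)-CL_4\bigr), \tag{3.3}
\]
which is the required lower bound. The upper bound is proved in three parts.

*Most stages are regular.* Both \(\sum D_p\) and \(\sum\log(1+Y_p)\) are at most \(CnL_3\). By (2.8), a stage with \(m<L_2/2\) has \(\log(1+Y)\ge cL_2\). So the conditions on \(m\) and \(D\) fail for at most \(CnL_3/L_2\) stages.

If \(a\notin X(A)\), then every eigenvalue accepted later is within \(n\varepsilon\) of the spectrum of \(A\), and so is at least \(\eta^2/2\) away from \(a\). This can happen at most \(5\eta^{-2}\le5n/L_2\) times. Thus all but \(CnL_3/L_2\) stages are regular.

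*The numbers \(g\) are small.* For a regular stage \(p\), let \(\mathcal R_p\) consist of those \(r\in J(A,a)\) with \(|r-a|\ge\eta\) that are surrounded by \(A\). A point of \(X(A)\) that is not surrounded lies within \(\eta^2\) of an end of a gap, bounded or unbounded, of length greater than \(\eta\) in the spectrum of \(A\). Such points have total length at most \(6\eta\). Hence \(|\mathcal R_p|\ge g_p-8\eta\).

Let \(n(r)\) be the number of regular stages with \(r\in\mathcal R_p\). Follow \(\Psi_r\) from the start of the run to the end of the last of these stages. Lemma 3.2 gives
\[
\frac{L_2}{5}\,n(r)\le2V+Cn+\sum_{\text{steps}}\Bigl(\mathbf 1_{|r-\lambda|<3b}\log\frac{64}{|r-\lambda|^3}+2\log\Bigl(1+\frac{2\eta}{|r-\lambda|}\Bigr)\Bigr),
\]
where \(b\) is the last subdiagonal entry before the step.

Integrate over \(r\in[-1,1]\). The first term in the sum contributes at most \(C\sqrt b\) for each step. By (2.6), this adds up to at most \(C(\ell+1)\) in each stage. The second term contributes at most \(CN\eta\log(1/\eta)\le Cn\) in all. Therefore
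\[
\sum_{p\text{ regular}}g_p\le CnL_3/L_2 .
\]
Since \(\Theta\ge1\) always, and \(\Theta\ge1/g\) in a regular stage, Jensen's inequality yields
\[
\sum_p\log\Theta_p\ge(n-2)(1-CL_3/L_2)(L_3-L_4-C)\ge(n-2)(L_3-CL_4). \tag{3.4}
\]

*The volume estimate.* Apply Theorem 2.2 once more, excluding a second set of measure at most \(\frac12e^{-hn}\), with
\[
f=\frac{\Theta(A,a)}{L\,(1+B/L)^2\,(1+|k-\log_3L|)^2}.
\]
By (A.2) we may take \(K=CL_3^2\).

Since \(B\le3L+CY\) and \(Y_*\le L\), Theorem 2.1 gives \(\sum\log(1+B_p/L)\le Cn\). It also gives
\[
\log(1+G_2)\le\log(1+Y_*)+Cn\le Cn .
\]
By (2.8) and (2.9), the positive parts of \(\log_3L-k_p\) have sum \(O(nL_3)\). Together with \(\kappa=\log_3L+O(L_3)\), this shows that \(\sum|k_p-\log_3L|\le CnL_3\). By Jensen's inequality,
\[
\sum_p\log(1+|k_p-\log_3L|)\le CnL_4 .
\]
Inserting these bounds and (3.4) in (2.11), we obtain
\[
\sum_p\bigl(m_p\log3+\ell_p\log\tfrac54\bigr)\le(n-2)\log(L/L_2)+Cn(h+L_4).
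\]
This is the required upper bound for \(\sum m_p\). Comparison with (3.3) gives \(\sum\ell_p\le Cn(h+L_4)\). As \(N=\sum(m_p+\ell_p)\), the proof is complete. □

### 3.4. With random entries

**Corollary 3.1.** *Let the entries \(\alpha_i\in[-\frac13,\frac13]\) and \(\beta_i\in(0,\frac13]\) be independent, with densities bounded by \(M\). The implied constants below depend only on \(M\) and \(\theta\).*

(a) *For every \(n\ge3\) and \(\theta\in[0,\infty]\), the \(\theta\)-run satisfies \(\kappa=\log_3L+O(L_3)\), both in expectation and with probability at least \(1-L_2^{-n}\).*

(b) *For every \(n\ge3\), with probability at least \(1-L_2^{-n}\), all terminating runs satisfy \(\kappa\ge\log_3L-O(L_3)\).*

(c) *If \(L_2^5\le n\le\varepsilon^{-1/4}\), then with probability at least \(1-e^{-n}-O(\varepsilon^{1/4})\) the W-shift satisfies*
\[
\kappa=\log_3(L/\log L)+O(L_4).
\]
*The same holds for the R-shift.*

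**Proof.** We have \(T\in\mathcal J_n\), and the joint density is at most \(M^{2n}\). With \(h=2\log M+u\), each exceptional set has probability at most \(e^{-un}\). Taking \(u=L_3\) in Theorems 3.2 and 3.1 gives the probability statements in (a) and (b). Integrating the tail bound of Theorem 3.2 over \(u\) gives the expectation.

For (c), take \(u=1\) in Theorem 3.3 and condition on the \(\beta_i\). Minami's estimate, in the form [3, Corollary 2.4], says that a given interval \(J\) contains at least two eigenvalues with probability at most \((M|J|n)^2/2\). Cover \([-1,1]\) by \(O(1/(n\varepsilon))\) intervals of length \(8n\varepsilon\), with consecutive intervals overlapping by half. The gap condition then fails with probability \(O(n^3\varepsilon)=O(\varepsilon^{1/4})\). □

**Remark 3.1.** Any ensemble with independent, uniformly bounded entries and uniformly bounded densities is brought to this form by scaling. This includes the uniform distributions natural for the tests in [14, Remark 3.4]. On such ensembles, the relative difference between the costs of any two fixed mixed shifts tends to zero in probability as \(\varepsilon\to0\), uniformly in \(n\). For \(\varepsilon=2^{-53}\) the main term in (c) is about 2.1, which agrees with common experience. The theorems are asymptotic, however, and do not certify this value.

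**Remark 3.2.** Theorems 3.1–3.3 need no independence. They apply to any distribution on \(\mathcal J_n\) with density at most \(e^{h_0n}\), on taking \(h>h_0\). For example, the tridiagonal model of the Gaussian orthogonal ensemble [6], divided by \(3\sqrt n\), has density at most \((9n)^n\) and lies in \(\mathcal J_n\) with probability tending to one. For \(\varepsilon=n^{-s}\) with \(s\) fixed, Theorem 3.1 then gives \((\kappa+1)3^\kappa\ge cs\) with probability tending to one. We have no matching upper bound for that ensemble. We have also not treated implementations that split the matrix at small interior subdiagonal entries.

## Appendix A. Two integral bounds

Fix \(A\) and \(k\). The polynomials defining \(\delta\) have at most \(6(k+1)^2\) zeros \(z\), and
\[
e^{D/2}\le\sqrt e+\sum_z|a-\operatorname{Re}z|^{-1/2}.
\]
Each term has integral at most 4 over \([-1,1]\), so
\[
\int_{-1}^1e^{D/2}\,da\le28(k+1)^2. \tag{A.1}
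\]

Next fix \(A\), and divide the range of \(a\) into the intervals \(2^{-j}<\pm(a-a')\le2^{1-j}\), \(j\ge0\). For \(a\) in one of these, \(J(A,a)\) contains the part of that interval lying between \(a\) and \(a'\). Taking the length of \(X(A)\) in this part as the variable of integration, we see that the interval contributes at most
\[
\int_0^2\frac{ds}{\eta+s}=\log(1+2/\eta)
\]
to the integral of \(\mathbf 1_{X(A)}/g\). Only \(O(\log(1/\eta))\) of the intervals meet the region \(|a-a'|>\eta\). The remaining region contributes at most 2, since \(g\ge\eta\). Hence
\[
\int_{-1}^1\Theta(A,a)\,da\le C\log^2(1/\eta)\le CL_3^2. \tag{A.2}
\]
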